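# Subdiffusive Spatial Fluid Limits for Planar Mobile Networks with Heavy-Tailed FCFS Downloads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nodes on a $K\times K$ lattice with absorbing boundary that alternate between a random walk and a download. Each region serves downloads first-come first-served (FCFS) with $N$ servers. The number $N$ and all rates stay fixed as $K\to\infty$, and the initial population per region is bounded. Download times have a regularly varying tail of index $0<\alpha<1+1/N$.

We prove that such a network evolves on the time scale $K^{2(N+1)/(N\alpha)+o(1)}$ instead of $K^2$, and that, in a time-averaged sense, its population condenses into $O(\log K)$ queues. The node density nevertheless converges in probability, uniformly in time, to a deterministic limit. The limit is the unique solution of a diffusion equation with a nonlinear memory operator. For $N=1$, this operator is a fractional time derivative with squared increments.

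## 1. Introduction

A spatial fluid limit replaces a network of many regions by a deterministic equation on a continuous domain. Tschaikowski and Tribastone [1] proved such a limit for Markovian mobile networks. They first let the population and capacity of each region grow in proportion to a parameter $N$. They then refine the lattice, with migration rates of order $K^2$, and obtain a reaction–diffusion system. In their case study, nodes walk at random, stop to download a file from the local access point, and stay there until the download ends.

That study uses $N=1$ or $2$ and exponential file sizes. Measured file sizes and transfer times are heavy-tailed, often with an index only slightly above one [2]. We ask whether a network with few servers per region and heavy-tailed downloads has a spatial fluid limit at all.

If nodes never had to wait, every download time with finite mean would give ordinary diffusion. Under FCFS, however, $N$ long downloads block a region. Every node that requests a file there is held until one of them ends, so the traffic creates the traps that catch it. The population gathers in a few random queues, and there is no local equilibrium on which to base a classical hydrodynamic argument.

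We prove that a deterministic limit exists all the same, for FCFS service, fixed rates, absorbing boundaries and tail index $0<\alpha<1+1/N$. Let $\rho$ be the rescaled node density and $U$ the rescaled cumulative number of downloads. For $N=1$ and every $0<\alpha<2$, the limit is

$$
\rho(t)=\rho_0+\kappa\Delta U(t)=\pi\kappa\alpha\int_0^\infty\frac{\big(U(t)-U(t-r)\big)^2}{r^{1+\alpha}}\,dr ,
$$

where $\kappa$ is the ratio of the migration rate to the request rate. The square appears because the number of traps and the content of each trap both grow with the past traffic.

The main difficulty is that traps occur on all time scales. When $\alpha>1$, a node is caught by short traps very many times, so these events cannot be discarded. We show that short traps hold few nodes by comparing the network with a recursive schedule that retries failed moves. Long traps are then handled by potential theory, and a comparison principle identifies the limit.

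**Paper outline.** Section 2 discusses earlier work. Section 3 defines the network and Section 4 states the limit theorems. Section 5 draws consequences for the on/off example, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

**Spatial fluid limits.** The limit in [1] builds on Kurtz's theorem [3]. Later work treats localized and low-abundance species [4, 5], still with exponential clocks. With exponential downloads our network has product form, and is a two-layer version of the zero-range process, whose diffusive hydrodynamics is classical [6].

**Subdiffusion.** Independent walkers with infinite-mean waiting times converge to a linear time-fractional equation [7]. The same equation arises from trap models in a fixed random environment [8], including a version with exclusion [9]. Condensation caused by heavy-tailed clocks was observed in a driven exclusion process by Concannon and Blythe [10].

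**Queues with heavy tails.** The exponent $1+1/N$ is the known moment threshold for finite mean delay in a lightly loaded FCFS queue with $N$ servers [11]. For networks, available results include tail asymptotics at fixed size [12] and throughput scalability of fork–join systems [13]. For long tandems with infinite variance, the scaling limit is random [14].

**Borrowed ideas.** Lemma 2 is the standard sample-path monotonicity of queueing networks; see [15]. The random offsets in our schedule come from Leighton, Maggs and Rao [16], and its recursion follows the pattern of hierarchical error correction [17]. Replacing many small traps by a bulk absorption term is the "crushed ice" effect [18]. Doubling the time variable is a standard device for fractional equations [19], and our time regularity uses the scaling argument of Bénilan and Crandall [20].

**Summary.** The fractional limits above are linear, and their traps do not depend on the traffic. To our knowledge, neither the time scale nor the equation below has been obtained before.

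## 3. Mobile Networks with Heavy-Tailed Downloads

**Space model.** The regions form the set $V=\{1,\dots,K-1\}^2$. Region $x$ corresponds to the point $x/K$ of the square $Q=(0,1)^2$. A node that steps outside $V$ leaves for good.

**Stochastic model.** An *off* node moves to each of the four neighbouring sites at rate $\mu>0$ and turns *on* at rate $\lambda>0$. It then joins the FCFS queue of its current region, which has $N\ge1$ servers. When its download is complete, it turns off again. Download times are independent copies of a variable $S>0$.

We put $\kappa=\mu/\lambda$. None of these parameters depends on $K$. We make two assumptions.

**(A1)** The tail $\bar F(u)=\mathbb P(S>u)$ satisfies $\bar F(ru)/\bar F(u)\to r^{-\alpha}$ as $u\to\infty$, for all $r>0$, where $0<\alpha<1+1/N$.

**(A2)** At time zero, $A_x(0)$ nodes join the queue of region $x$. These numbers are deterministic and bounded uniformly in $x$ and $K$. The measures $K^{-2}\sum_xA_x(0)\delta_{x/K}$ converge weakly to $\rho_0(\xi)\,d\xi$.

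**Time scaling.** Choose $T=T_K$ such that

$$
K^{2N+2}\,\bar F(T)^N\sim\log K. \tag{1}
$$

Then $T=K^{z+o(1)}$, where

$$
z=\frac{2(N+1)}{N\alpha}>2 .
$$

From now on, time is measured in units of $T$. We write $A_x(t)$ for the number of nodes in region $x$, and $D_x(t)$ for the number of downloads completed there by time $t$.

## 4. Spatial Fluid Limit

**Illustrating example.** The following informal calculation for $N=1$ is not used in the proofs. Suppose that $D_x(t)\approx K^2U(x/K,t)$ in most regions, so that conservation of nodes gives $\rho=\rho_0+\kappa\Delta U$.

Consider a region stuck at its download number $hK^2$. A planar walk that visits a site returns to it about $\log K$ times. Hence this region holds about $2\pi\kappa(U-h)K^2/\log K$ nodes. By (1), downloads of height $h$ and duration $r$ occur with intensity $\log K\cdot\alpha r^{-1-\alpha}\,d\xi\,dh\,dr$. Such a download is in progress at time $t$ when $U(t-r)<h<U(t)$. Integrating over $h$ and $r$ gives the equation in the introduction.

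**Limit equation.** For a nondecreasing function $U$ of time that vanishes on $(-\infty,0]$, define

$$
\mathcal DU(t)=\frac1{N!}\int_0^\infty\left(\int_0^\infty\big(U(t)-U(t-r)-y\big)_+\frac{\alpha\,dr}{r^{1+\alpha}}\right)^{N}dy .
$$

The limit equation is

$$
\rho=\rho_0+\kappa\Delta U=2\pi\kappa\,\mathcal DU\quad\text{in }Q,\qquad U=0\quad\text{on }\partial Q. \tag{2}
$$

Let $\mathbf G=(-\kappa\Delta)^{-1}$ with zero boundary values. A *solution* of (2) is a bounded measurable function $U(\xi,t)$ with the following properties:

- It is nondecreasing in $t$ and zero for $t\le0$.
- The function $\rho:=2\pi\kappa\,\mathcal DU$ lies in $L^\infty(0,\infty;L^1(Q))$.
- $U=\mathbf G(\rho_0-\rho)$ almost everywhere on $Q\times(0,\infty)$.

**Theorem 1 (Well-posedness).** *Let $0<\alpha<1+1/N$, and let $\rho_0\ge0$ be bounded. Then (2) has a unique solution, up to null sets. The function $U$ is nondecreasing in $\rho_0$ and satisfies $0\le\partial_tU\le\alpha U/t$. The density $\rho$ is bounded and weakly continuous in $t\ge0$, with $\rho(\cdot,0)=\rho_0$.*

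**General limit.** Our main result is the following. In it, $U(\cdot,t)$ denotes the continuous function $\mathbf G(\rho_0-\rho(\cdot,t))$.

**Theorem 2 (Spatial fluid limit).** *Assume (A1) and (A2). For every continuous function $\varphi$ on $\bar Q$, both*

$$
\sup_{t\ge0}\left|\frac1{K^2}\sum_x\varphi(x/K)A_x(t)-\int_Q\varphi(\xi)\rho(\xi,t)\,d\xi\right|
$$

*and*

$$
\sup_{t\ge0}\ \frac1{K^2}\sum_x\left|\frac{D_x(t)}{K^2}-U(x/K,t)\right|
$$

*converge to zero in probability as $K\to\infty$.*

The limit density is bounded, but it is carried by very few queues. Call a region *$\delta$-blocked* if all its $N$ servers have downloads with more than $\delta$ time left. Let $W_\delta(t)$ be the number of nodes in the network that are not waiting in a $\delta$-blocked region.

**Proposition 1 (Condensation).** *Assume (A1) and (A2). For every $t_*\ge1$ there is a constant $C$ such that, for $0<\delta\le1/2$,*

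$$
\limsup_{K\to\infty}\frac1{K^2}\,\mathbb E\int_0^{t_*}W_\delta(t)\,dt\le\frac C{\log(1/\delta)} .
$$

*Moreover, with probability tending to one, at most $C_\delta\log K$ regions are ever $\delta$-blocked.*

## 5. Case Study

**System description.** The network of Section 3 is the on/off network of [1], with heavy-tailed FCFS downloads and a fixed migration rate. Two of its performance characteristics follow from (2) without solving it.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *The density started from $c\rho_0$, with $c>0$, is $c\,\rho(\xi,c^{-1/\alpha}t)$.*
2. *As $t\to\infty$,*
$$
t^{\alpha N}\rho(\cdot,t)\to\frac{2\pi\kappa}{(N+1)!}\,(\mathbf G\rho_0)^{N+1}\quad\text{in }L^1(Q).
$$

**Results.** Take $\alpha=1.2$. The mean download time is finite, so without contention the nodes would leave in time of order $K^2$. With contention we obtain the following exponents.

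| Servers $N$ | Time scale, up to $K^{o(1)}$ | Decay of the limit population |
|---|---|---|
| 1 | $K^{10/3}$ | $t^{-1.2}$ |
| 2 | $K^{5/2}$ | $t^{-2.4}$ |
| 3 | $K^{20/9}$ | $t^{-3.6}$ |
| 4 | $K^{25/12}$ | $t^{-4.8}$ |

In all four cases, doubling the population slows the limit dynamics by the factor $2^{1/\alpha}\approx1.78$.

**Remarks.** These figures are consequences of the theorems, not simulation results. We prove no rate of convergence. Since the limit averages over only $O(\log K)$ queues, we expect convergence to be slow.

## 6. Conclusion

Under (A1) and (A2), FCFS contention changes both the time scale of the network and the type of its fluid equation, while the limit remains deterministic. At $\alpha=1+1/N$, the exponent $z$ reaches $2$ and $\mathcal D$ becomes infinite on linearly increasing functions. We make no claim about $\alpha\ge1+1/N$, reflective boundaries, or processor sharing.

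## Appendix A. Proofs

Fix a horizon $t_*\ge1$. Constants $C,c>0$ may depend on the model and on $t_*$, but not on $K$ or $\delta$. We take $K$ large after fixing all other parameters. An event is *very likely* if its complement has probability $O(K^{-j})$ for every $j$. We write $\langle f,g\rangle=\sum_{x\in V}f_xg_x$, and $|f|=\langle 1,f\rangle$ for $f\ge0$.

### A.1 Preliminaries

Each download carries an independent *mark*, consisting of its duration and the off period that follows it. These two parts are independent. The off period ends at a destination $Y\in V$, or by leaving the network, in which case $Y=\dagger$.

For a download at $x$, put $P(x,y)=\mathbb P(Y=y)$. Let $\Delta_K$ be the graph Laplacian on $V$ with zero boundary values. Then $P=\lambda(\lambda-\mu\Delta_K)^{-1}$ is symmetric, and

$$
G:=(I-P)^{-1}=I+\kappa^{-1}(-\Delta_K)^{-1}.
$$

We use three standard estimates for the planar Green function [21]. Here $g$ is the kernel of $\mathbf G$.

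- **(G1)** $G(x,y)\le C\log\frac{4K}{1+|x-y|}$.
- **(G2)** $G(x,x)\sim\log K/(2\pi\kappa)$, uniformly over $x$ at distance at least $K/\log^2K$ from the boundary.
- **(G3)** For each $\varepsilon>0$, $G(x,y)-g(x/K,y/K)\to0$ uniformly over $|x-y|\ge\varepsilon K$.

Let $\eta_x(t)$ count the nodes that are on at $x$, or off with destination $x$. For $t<0$, set $\eta(t)=\eta(0)$ and $D(t)=0$. Let $\mathcal F_t$ be the history up to $t$, with each off period revealed when it begins.

Each completion at $x$ changes $\eta$ by $\mathbf 1_Y-\mathbf 1_x$. Therefore

$$
D(t)=G\eta(0)-G\eta(t)+GM(t), \tag{3}
$$

where the martingale $M$ is the sum of $\mathbf 1_Y-P\mathbf 1_x$ over all completions. Put $\mathcal M=\sup_{x,t}|(GM(t))_x|$.

**Lemma 1.**

1. *$\mathbb E\mathcal M=o(K^2)$.*
2. *For fixed $r>0$,*
$$\mathbb E\int_0^{t_*}\langle1+\eta(t),D(t+r)-D(t-r)\rangle\,dt\le CrK^4+o(K^4).$$
3. *The expected total time that nodes spend off or in service during $[0,t_*]$ is $o(K^2)$.*

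*Proof.* The successive download regions of a node form a $P$-chain. Hence $\mathbb ED(\infty)=G\eta(0)\le CK^2$.

Fix $x$, and put $G_x=G(x,\cdot)$ and $Z=(GM)_x$. The jumps of $Z$ are $O(\log K)$. Its predictable quadratic variation is $\sum_yD_y(\infty)v_y$, where $v=P(G_x^2)-(PG_x)^2$. Since $PG_x=G_x-\mathbf 1_x$, we have $\sum_yv_y\le2G(x,x)$. Thus $\mathbb EZ(\infty)^2\le CK^2\log K$, and (3) gives $\mathbb ED_x(\infty)^2\le CK^4$.

Burkholder's inequality [22, Theorem 21.1] bounds $\mathbb E\sup Z^4$, up to a constant, by the second moment of that variation plus the fourth moment of the largest jump. So $\mathbb E\sup Z^4\le CK^4\log^2K$. Summing over $x$ gives $\mathbb E\mathcal M^4\le CK^6\log^2K$, which proves part 1.

Let $\mathcal E=\langle\eta,G\eta\rangle$. By (3), $0\le\mathcal E\le CK^2(K^2+\mathcal M)$ and, for $s<t$,

$$
\langle\eta(s)+\eta(t),D(t)-D(s)\rangle\le\mathcal E(s)-\mathcal E(t)+CK^2\mathcal M .
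$$

Integrating in time and using $\mathbb E|D(\infty)|\le CK^4$ proves part 2.

The quantity in part 3 is at most

$$
CK^4\,\frac{\mathbb E\min(S,t_*T)+1/\lambda}{T}\le K^{4-z\min(\alpha,1)+o(1)},
$$

and $z\min(\alpha,1)>2$. ∎

### A.2 A schedule for the nodes outside blocked regions

Fix $t\le t_*$ and a small $\delta>0$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the durations of the downloads in progress. Let $b_x$ be the number of servers at $x$ with more than $\delta$ time left, and put $\mathcal T=\{x:b_x=N\}$. Let $\nu_x$ be the number of nodes waiting at $x\notin\mathcal T$, with $\nu=0$ on $\mathcal T$.

Given $\mathcal G_t$, consider an auxiliary network during $[t+\delta,t+2\delta]$. It contains only the nodes counted by $\nu$, and $b_x$ of its servers at $x$ are permanently busy. A *schedule* is a way of operating this network with fresh marks. It may leave servers idle and use extra randomness, but it may not inspect a mark before the download starts.

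**Lemma 2.** *Any schedule can be coupled with the true network so that it completes at most $D_x(t+2\delta)-D_x(t)$ downloads at each $x$.*

*Proof.* List the marks used by the schedule at each region in starting order, and extend each list by fresh marks. These lists are independent i.i.d. sequences. Use them for the downloads that the true network starts after $t$.

We claim that each download starts no later in the true network than in the schedule. Otherwise take the first violation, say the $k$th download at $x$, started by the schedule at time $u$. Every scheduled download completed by $u$ started before $u$. Its counterpart, and the following off period, therefore ended no later in the true network.

So by time $u$ the true network has had at least $k$ nodes available for new downloads at $x$, and has completed at least $k-(N-b_x)$ of those downloads. At most $b_x$ old downloads remain. If fewer than $k$ new ones had started, a node would be waiting beside an idle server, which is impossible. ∎

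**Parameters.** By (A1), we can choose $\beta,\gamma,\sigma>0$ with

$$
\max(\alpha,1)<\beta<1+\gamma<1+1/N,\qquad (N+1)(1-\sigma)>N\beta .
$$

Choose an even integer $R$ with $(4R)^\beta<R^{1+\gamma}$ and $R^\gamma\ge2$. Put $q=K^2\bar F(T)$, so that $K^2q^N\sim\log K$. Potter's bounds [23, Theorem 1.5.6] give

$$
\bar F(rT)\le Cq\,r^{-\beta}K^{-2},\qquad0<r\le2t_*. \tag{4}
$$

Let $n=R^J$ be the largest power of $R$ not exceeding $\delta^{1-\sigma}K^2$. For $0\le m\le J$, put

$$
n_m=nR^{-m},\quad \ell_m=n_m+\log^3K,\quad \theta_m=\delta(4R)^{-m-2},\quad p_m=C_0\,q\,\delta^{1-\sigma-\beta}R^{\gamma m}.
$$

Since $\log K\le C(m+1)\log(2n_m)$, we have $\ell_m\le C(m+1)^3n_m$. For a sufficiently large constant $C_0$, our choices imply

$$
\ell_m\bar F(\theta_mT)\le p_m\le K^{-c},\qquad \theta_JT\ge K^c,\qquad \frac{n_m\,p_m^N}{\log(2n_m)}\le\frac{C\delta^c}{m+1}. \tag{5}
$$

For the middle inequality, note that $(4R)^J\le K^{2(1+\gamma)/\beta}$ and $2(1+\gamma)/\beta<z$.

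Set $\psi_m(j)=p_m^{\max(N-j,1)}$. If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le p_m$, then $\mathbb P(X\ge i)\le p_m^i$. Hence

$$
\mathbb E\psi_m(j+X)\le N\psi_m(j). \tag{6}
$$

We also use the following Chernoff bound. For a sum $\Sigma$ of independent variables with values in $[0,p]$,

$$
\mathbb P(\Sigma>2\mathbb E\Sigma+a)\le e^{-a/p}. \tag{7}
$$

**Routes.** Let $i_*$ be the least integer with $2^{i_*}\delta>t_*$. Define

$$
f^i=D(t)-D(t-2^i\delta),\qquad \mathcal B=\{x:f^i_x>2^in\text{ for some }0\le i\le i_*\}.
$$

Thus $\mathcal B$ consists of the regions with unusually high recent activity.

Give each auxiliary node an independent offset, uniform on $\{0,\dots,n/2-1\}$. The *slot* of its $j$th download is its offset plus $j$. The *blocks* of depth $m$ are the $R^m$ consecutive intervals of length $n_m$ that partition $\{1,\dots,n\}$.

A node *uses* a region in a block if it has a download there with slot in that block. Its *exposure* in a block of depth $m$ is $\sum\psi_m(b_x)$, summed over the distinct regions that it uses in the block.

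At the outset, and whenever it turns on, a node at $x$ applies the following rules in order.

1. It stops if $x\in\mathcal T\cup\mathcal B$.
2. It *gives up* if it has made $n/2$ downloads, or if another download would raise an exposure above $c_0:=1/(32NR^2)$.
3. It stops with probability $k_x/(1+k_x)$, where $k_x=8(1+\nu_x)/n$. Otherwise it requests a download.

The offset, off periods and coin tosses determine the node's *route*. Routes are independent of one another and of the download durations. Let $w_x$ be the expected total number of downloads at $x$ on all routes, given $\mathcal G_t$.

**Lemma 3.** *For every $x$,*

$$
w_x\le2\,\mathbb E\big[D_x(t+2\delta)-D_x(t)\mid\mathcal G_t\big]+K^{-2}.
$$

*Proof. Step 1: loads.* Omit rule 2 for the moment. This lengthens the routes and makes their paths independent of the offsets. The expected download counts $\tilde w$ then vanish on $\mathcal T\cup\mathcal B$, and elsewhere satisfy

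$$
(1+k_x)\tilde w_x=\nu_x+(P\tilde w)_x.
$$

Evaluating at a maximum gives $\tilde w\le n/8$.

Fix a region $x$ and a block of depth $m$. Let $X_a$ count the downloads of node $a$ at $x$ in this block. The random offsets give $\sum_a\mathbb EX_a\le n_m/4$.

After each such download, the number of further ones is dominated by a geometric variable of mean $G(x,x)$. Take $u=c/\log K$ with $c$ small, and write

$$
e^{uX_a}-1=(e^u-1)\sum_{i=1}^{X_a}e^{u(X_a-i)}.
$$

The strong Markov property gives $\mathbb Ee^{uX_a}\le1+4u\mathbb EX_a$. Therefore

$$
\mathbb P\Big(\sum_aX_a>\ell_m\Big)\le e^{-c\log^2K}.
$$

It is thus very likely that every region has at most $\ell_m$ downloads in every block of depth $m$, for all $m$. By (5), it is also very likely that all off periods are shorter than $\theta_J$. Restore rule 2, and condition on routes with these two properties.

*Step 2: the schedule.* An *execution* of a block of depth $J$ lasts $\ell_J\theta_J$. During it, the nodes waiting for that slot are served as servers become available.

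An execution of a block of depth $m<J$ consists of two sweeps. Each sweep executes the $R$ child blocks in order, with a pause of length $2\theta_m$ after each one. No download starts during a pause, and none is ever interrupted.

The schedule executes the block of depth zero. Its duration is

$$
\sum_{m<J}2(2R)^{m+1}\theta_m+(2R)^J\ell_J\theta_J\le\delta .
$$

*Step 3: leftover downloads.* Fix a node $a$. At the start of an execution of a block $I$ of depth $m$, let $b'_x$ be the number of busy servers at $x$. Call $a$ *overloaded* at that moment if

$$
\sum_{x\text{ used by }a\text{ in }I}\psi_m(b'_x)>\frac1{8R^2}.
$$

Any scheduled download still in progress has outlasted a pause of some proper ancestor of $I$ that contains its slot. If that ancestor has depth $m'$, the download is longer than $\theta_{m'}$.

So, for all executions of $I$ at once, $b'_x-b_x$ is bounded by a sum of independent Bernoulli variables with total mean at most $\sum_{m'<m}p_{m'}\le p_m$. These sums are independent across regions. By rule 2, (6), (7) and a union bound over blocks, it is very likely that $a$ is never overloaded.

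*Step 4: recursion.* Call $a$ *eligible* for an execution of $I$ if, at its start, $a$ is waiting for a slot in $I$ and every region that it uses in $I$ has a free server. It *fails* if it has not completed its downloads in $I$ by the end.

We claim that, given the past and eligibility, the probability of failing with no overload during the execution is at most $1/(2R^2)$.

We may assume that there is no overload at the start. Consider the downloads in $I$ that have not yet started. Let $E$ be the event that one belonging to $a$ is longer than $\theta_m$, or that some region $x$ used by $a$ in $I$ has $N-b'_x$ of them longer than $\theta_m$. By (5),

$$
\mathbb P(E)\le p_m+\sum_x\psi_m(b'_x)\le\frac1{4R^2}.
$$

Suppose that $m=J$ and $E$ does not occur. While $a$ waits, some server in its region is working on a new download of length at most $\theta_J$. Thus $a$ finishes within time $\ell_J\theta_J$.

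Suppose that $m<J$ and $E$ does not occur. After every pause, $a$ is waiting or has ended its route, and each region that it uses in $I$ has a free server. It is therefore eligible for any child execution containing its next slot. To fail $I$, it must fail an eligible child execution in each sweep. By induction, the probability in the claim is at most

$$
\frac1{4R^2}+R^2\Big(\frac1{2R^2}\Big)^2=\frac1{2R^2}.
$$

Every node with a nonempty route is eligible at depth zero, because no route has a download in $\mathcal T$. It therefore completes its route with probability at least $1/2$. The routes excluded in Step 1 contribute $o(K^{-2})$ to $w_x$. Lemma 2 finishes the proof. ∎

**Lemma 4.** *If $\delta$ is small enough, then, uniformly in $t\le t_*$, it is very likely that each node gives up with conditional probability at most $1/2$ given $\mathcal G_t$.*

*Proof.* Split the past into $I_0=(t-\delta,t]$ and $I_i=(t-2^i\delta,t-2^{i-1}\delta]$ for $1\le i\le i_*$. A download counted by $b_x$ that started in $I_i$ is longer than $2^{i-1}\delta$. If $x\notin\mathcal B$, at most $2^in+N$ downloads started at $x$ during $I_i$.

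Construct the network with a separate list of marks for each region and each interval $I_i$. Let $X_x$ count, over all $i$, the durations above $2^{i-1}\delta$ among the first $2^in+N$ marks in the corresponding list at $x$. The $X_x$ are independent sums of independent Bernoulli variables, and $b_x\le X_x$ outside $\mathcal B$. By (4) and $\beta>1$, we have $\mathbb EX_x\le p_0$ if $C_0$ is large enough.

Let $\chi_m(y,x)$ be the probability that the $P$-chain from $y$ visits $x$ among its first $n_m$ positions. For the unkilled walk, the expected range in $n_m$ steps, multiplied by the expected number of visits to the starting point in $n_m$ steps, is at most $2n_m$. The local central limit theorem therefore gives

$$
\sum_x\chi_m(y,x)\le Cn_m/\log(2n_m).
$$

Put $k_0=\lceil\log_2(8R)\rceil$ and $a_m=c_0/(3k_0(m+1))$. By (5)–(7), for small $\delta$ it is very likely that

$$
\sum_{x\notin\mathcal B}\chi_m(y,x)\psi_m(b_x)\le a_m\quad\text{for all }y,m.
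$$

On this event each individual weight $\psi_m(b_x)$ with $x\notin\mathcal B$ is at most $a_m$. From any starting point, the weight collected in a block exceeds $2a_m$ with probability at most $1/2$. By the strong Markov property, it exceeds $3ka_m$ with probability at most $2^{-k}$.

Take $k=k_0(m+1)$. The probability of giving up because of exposure is then at most

$$
\sum_mR^m(8R)^{-m-1}\le1/4.
$$

The probability of making $n/2$ downloads is at most $(1+8/n)^{-n/2}\le1/16$. ∎

### A.3 Proof of Proposition 1

Let $e_x$ be the expected number of routes ending at $x$, given $\mathcal G_t$. Flow balance gives $e=\nu-(I-P)w$. On the event of Lemma 4, counting the routes that end without giving up yields

$$
\tfrac12|\nu|\le\frac8n\langle1+\nu,w\rangle+\sum_{x\in\mathcal B}e_x+\sum_xw_xP(x,\mathcal T\cup\{\dagger\}). \tag{8}
$$

*The second term.* By (3), $f^i$ differs from $G(\eta(t-2^i\delta)-\eta(t))$ by at most $2\mathcal M$. Hence

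$$
\langle e,f^i\rangle\le\langle\nu,f^i\rangle+\langle w,\eta(t)\rangle+4\mathcal M|\nu|.
$$

By the definition of $\mathcal B$, the second term in (8) is at most $n^{-1}\sum_i2^{-i}\langle e,f^i\rangle$.

*The third term.* The vector $w$ depends only on $\mathcal F_t$ and on which downloads have more than $\delta$ time left. Given this information, the remaining times are independent. A download of age $a$ with more than $\delta$ left has more than $3\delta$ left with probability

$$
\frac{\bar F((a+3\delta)T)}{\bar F((a+\delta)T)}\ge c.
$$

In expectation, and at the cost of a constant factor, we may therefore replace $\mathcal T$ in (8) by the set $\mathcal T'$ of $3\delta$-blocked regions.

Let $\Gamma_\delta(I)$ count the completions during a time interval $I$ after which the same node completes nothing for time $\delta$. Every completion in $(t,t+2\delta]$ with destination in $\mathcal T'\cup\{\dagger\}$ is of this kind. Since destinations are drawn independently at completion, Lemma 3 bounds the expected third term by $C\,\mathbb E\Gamma_\delta(t,t+2\delta]+O(1)$.

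*Summation.* Applying Lemma 3 also to the other occurrences of $w$ gives

$$
\mathbb E|\nu|\le\frac Cn\sum_{i=0}^{i_*}2^{-i}\,\mathbb E\big\langle1+\eta(t),D(t+2\delta)-D(t-2^i\delta)\big\rangle+C\,\mathbb E\Gamma_\delta(t,t+2\delta]+o(K^2).
$$

Integrate over $t$ and use Lemma 1:

$$
\mathbb E\int_0^{t_*}W_\delta\,dt\le CK^2\delta^\sigma\log(1/\delta)+C\delta\,\mathbb E\Gamma_\delta[0,t_*+2]+o(K^2). \tag{9}
$$

The gaps between successive completions of one node are disjoint. Consequently,

$$
\sum_{j\ge0}2^{-j}\,\Gamma_{2^{-j}}[0,t_*+2]\le2(t_*+3)|\eta(0)|\le CK^2.
$$

Sum (9) over the dyadic scales between $\delta$ and a fixed small $\delta_0$. The right-hand sides sum to at most $CK^2+o(K^2)$. Since $W_\delta$ is nondecreasing in $\delta$, the first assertion follows.

Choose $H$ with $G\eta(0)\le(H-1)K^2$. By (3) and Lemma 1, with probability tending to one no region starts more than $HK^2$ downloads. List the marks of each region in starting order. Let $\mathcal P_\delta$ be the set of regions with at least $N$ durations above $\delta$ among their first $HK^2$ marks. Regions belong to $\mathcal P_\delta$ independently, each with probability $O_\delta(q^N)=O_\delta(K^{-2}\log K)$. This proves the second assertion. ∎

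### A.4 Comparison principle

For a function $d\ge0$ on $(0,\infty)$, put

$$
\Lambda_d(y)=\int_0^\infty(d(r)-y)_+\,\alpha r^{-1-\alpha}dr.
$$

Then $N!\,\mathcal DU(t)=\int_0^\infty\Lambda_d^N\,dy$, where $d(r)=U(t)-U(t-r)$. Minkowski's inequality gives

$$
\|\Lambda_d\|_{L^N}\le\alpha\int_0^\infty d(r)^{1+1/N}r^{-1-\alpha}dr. \tag{10}
$$

Fix $\omega\in(\alpha N/(N+1),1)$. The right side of (10) is finite whenever $d(r)\le C\min(1,r^\omega)$.

If $f\in L^1(Q)$ and $\mathbf G|f|$ is bounded, then $\mathbf Gf\in H^1_0(Q)$ and

$$
\kappa\int\nabla\mathbf Gf\cdot\nabla\phi=\int f\phi\qquad\text{for all }\phi\in H_0^1\cap L^\infty. \tag{11}
$$

This follows by truncating $f$. It applies to the density of a solution at almost every time, since $\mathbf G\rho\le\mathbf G\rho_0$.

Keeping only $r>t$ in the definition of $\mathcal D$ gives $\mathcal DU\ge U^{N+1}t^{-\alpha N}/(N+1)!$. Thus $\rho\ge\rho_0$ wherever $U>Ct^{\alpha N/(N+1)}$, for a suitable $C$. Testing (11) with the excess of $U$ over this level yields

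$$
U(\cdot,t)\le Ct^{\alpha N/(N+1)}. \tag{12}
$$

**Lemma 5.** *If $U$ and $U'$ solve (2) with bounded data $0\le\rho_0\le\rho'_0$, then $U\le U'$ almost everywhere.*

*Proof.* Suppose that $U-U'$ has essential supremum $a_0>0$ on $Q\times(0,t_*)$. By (12), choose $L$ such that $U(\cdot,s)\le Ls+a_0/2$ for all $s\ge0$. Put

$$
a=\operatorname*{ess\,sup}_{\xi\in Q,\ 0<t<s<t_*}\big[U(\xi,s)-U'(\xi,t)-L(s-t)\big]\ge a_0.
$$

By monotonicity in time, for almost every $\xi$ the bracket is at most $a$ for all $0\le t\le s<t_*$.

Fix $0<\varepsilon<a_0/4$. Choose $t_1<s<t_*$ such that the equation for $U$ holds at time $s$, and such that

$$
F_t:=U(\cdot,s)-U'(\cdot,t)-L(s-t)-a+\varepsilon
$$

is positive on a set of positive measure when $t=t_1$.

*Step 1: choosing a time.* Let $L'=1+\|\rho'\|_{L^\infty(L^1)}$, and define

$$
Z(t)=\sup\Big\{\int F_t\zeta-\frac12\int\zeta\,\mathbf G\zeta\ :\ \zeta\in L^1,\ \zeta\ge0,\ \int\zeta\le L'\Big\}.
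$$

Then $Z(0)=0<Z(t_1)$ and $Z(t+r)\le Z(t)+LL'r$. The running supremum of $Z$ is therefore Lipschitz and nonconstant. At any point where its derivative is positive, it is positive and equals $Z$.

Such points have positive measure. We can thus choose $t<t_1$ at which the equation for $U'$ holds, $Z(t)>0$, and $Z(t)\ge Z(t')$ for all $0\le t'\le t$.

*Step 2: a maximizer.* Put $f=\rho'(\cdot,t)-\rho(\cdot,s)$. Maximize the functional defining $Z(t)$ over the smaller set $0\le\zeta\le f_+$. This set is weakly compact in $L^1$. The functional is concave and continuous on it because $\mathbf Gf_+$ is bounded, so a maximizer $\zeta$ exists.

The function $\phi=F_t-\mathbf G\zeta$ is nonnegative where $\zeta>0$ and nonpositive where $\zeta<f_+$. It is a function in $H_0^1$ minus a positive constant, so $\phi_+\in H_0^1$. By (11) and $\rho_0\le\rho_0'$,

$$
\kappa\int|\nabla\phi_+|^2\le\int(f-\zeta)\phi_+\le0.
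$$

Hence $F_t\le\mathbf G\zeta$, with equality where $\zeta>0$. Since $\mathbf G$ is positive definite, $\zeta$ attains $Z(t)$. In particular, $\zeta\ne0$.

*Step 3: choosing a point.* Put $d'(r)=U'(\cdot,t)-U'(\cdot,t-r)$. Using $\zeta$ as a competitor at earlier times gives

$$
\int d'(r)\zeta\le Lr\int\zeta\qquad(r>0).
$$

Thus the $\zeta$-average of $\sum_{j\ge0}2^{j\omega}d'(2^{-j})$ is at most $CL$. Choose a point $\xi$, outside all the exceptional null sets, such that $\zeta(\xi)>0$ and

$$
d'(r)\le C_1\min(1,r^\omega)\quad\text{for all }r>0. \tag{13}
$$

Here $C_1$ does not depend on $\varepsilon$. At this point, $f>0$ and $F_t\ge0$.

*Step 4: contradiction.* Put $d(r)=U(\xi,s)-U(\xi,s-r)$. For $r\le t$, the definition of $a$ and the inequality $F_t(\xi)\ge0$ give $d(r)\ge d'(r)-\varepsilon$.

For $r>t$, we have $U(\xi,s-r)\le L(s-t)+a_0/2$, and hence $d(r)\ge d'(r)+a_0/4$. Therefore

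$$
\Lambda_d(y)\ge\Lambda_{d'}(y+\varepsilon)+t_*^{-\alpha}(a_0/4-y)_+.
$$

Taking $N$th powers and integrating gives

$$
0<\frac{N!\,f(\xi)}{2\pi\kappa}\le\int_0^\varepsilon\Lambda_{d'}(y)^Ndy-\frac{(a_0/4)^{N+1}}{(N+1)\,t_*^{\alpha N}}.
$$

By (10) and (13), the integral tends to zero with $\varepsilon$. This is a contradiction. ∎

### A.5 Identification of limit points

Recall $H$ and $\mathcal P_\delta$ from A.3. The following statements hold in probability, for every dyadic $\delta$ and every integer $t_*$.

**(a)** $\mathcal M=o(K^2)$, the time in part 3 of Lemma 1 is $o(K^2)$, and no off period contains more than $\log^2K$ moves.

**(b)** Every $x\in\mathcal P_\delta$ has exactly $N$ durations above $\delta$ among its first $HK^2$ marks, and lies at distance at least $K/\log^2K$ from the boundary. Moreover,
$$\max_y\sum_{x\in\mathcal P_\delta}G(x,y)\le C_\delta\log K.$$

**(c)** For $x\in\mathcal P_\delta$, let $h_1K^2<\dots<h_NK^2$ be the indices of these $N$ marks, and let $r_1,\dots,r_N$ be their durations. Then $(\log K)^{-1}\sum_{x\in\mathcal P_\delta}\delta_{(x/K,h,r)}$ converges weakly to
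$$
d\xi\ \mathbf 1_{\{0<h_1<\dots<h_N<H\}}\,dh\ \prod_i\mathbf 1_{\{r_i>\delta\}}\,\alpha r_i^{-1-\alpha}dr_i .
$$

**(d)** As $K\to\infty$ and then $\varepsilon\to0$,
$$
\frac1{\log^2K}\sum_{\substack{x,y\in\mathcal P_\delta\\0<|x-y|\le\varepsilon K}}G(x,y)\to0.
$$

**(e)** $K^{-2}\int_0^{t_*}W_{\delta'}\,dt\to0$ as $K\to\infty$ and then $\delta'\to0$.

Statement (a) follows from Lemma 1 and the geometric law of the number of moves. The first two claims in (b) are union bounds, using $K^2q^{N+1}\to0$ for the first. For the last claim in (b), (G1) gives $\sum_xe^{cG(x,y)}\le CK^2$. Hence

$$
\mathbb E\exp\Big(c\sum_{x\in\mathcal P_\delta}G(x,y)\Big)\le K^{C_\delta},
$$

and we take a union bound over $y$. In (c), the means converge by (A1) and (1), and the variances are $O_\delta(1/\log K)$. The expectation in (d) is $O_\delta(\varepsilon^2\log(1/\varepsilon))$. Statement (e) follows from Proposition 1.

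Call a sequence of realizations, indexed by a subsequence of $K$, *regular* if (a)–(e) hold for it as deterministic asymptotic statements.

Any sequence of events with probabilities at least $p>0$ contains a regular sequence. Indeed, (a)–(e) follow from a countable list of requirements, which can be chosen so that the $j$th fails with probability below $p2^{-j-1}$ for large $K$. Impose the first $j(K)$ requirements, with $j(K)\to\infty$ sufficiently slowly.

Put $\rho^K_t=K^{-2}\sum_x\eta_x(t)\delta_{x/K}$.

**Lemma 6.** *Every regular sequence has a subsequence along which $\rho^K_t$ converges vaguely in $Q$ to a measure $\rho_t$, for every $t$. The function $U(\cdot,t)=\mathbf G(\rho_0-\rho_t)$ solves (2). For every continuous $\varphi$ on $\bar Q\times[0,t_*]$,*

$$
\int_0^{t_*}\!\!\int\varphi\,d\rho^K_t\,dt\to2\pi\kappa\int_0^{t_*}\!\!\int_Q\varphi\,\mathcal DU\,d\xi\,dt. \tag{14}
$$

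*Proof. Step 1: compactness.* By (G1) and (G3), vague convergence of $\rho^K_t$ implies convergence of the rescaled potentials in $L^1(Q)$. Extract limits at all rational times. By (3), their potentials are nonincreasing in time.

A measure on $Q$ is determined by its potential. Monotonicity therefore gives convergence at all but countably many times, and a further extraction covers the rest. Potentials that are ordered almost everywhere are ordered everywhere. Thus $U$ is nondecreasing in $t$ at every point, and $0\le U\le H$.

Multiply $G(x,y)$ by a fixed continuous nondecreasing function of $|x-y|/(\varepsilon K)$ that is zero on $[0,1/2]$ and one on $[1,\infty)$. Call the result $G^\varepsilon$, and define $\mathbf G^\varepsilon$ correspondingly. Put

$$
U^\varepsilon(\cdot,t)=\mathbf G\rho_0-\mathbf G^\varepsilon\rho_t.
$$

This function is continuous in $\xi$ and decreases to $U$ as $\varepsilon\to0$. For each $t$, it is the uniform limit of $K^{-2}(G\eta(0)-G^\varepsilon\eta(t))$.

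*Step 2: the content of a trap.* Fix $\delta$. For functions of $x\in\mathcal P_\delta$ and $t$, write $f\approx f'$ if

$$
\lim_{\varepsilon\to0}\limsup_{K\to\infty}\frac1{\log K}\sum_{x\in\mathcal P_\delta}\int_0^{t_*}|f-f'|\,dt=0.
$$

Set $m_x(t)=G(x,x)\eta_x(t)/K^2$. We claim that

$$
D_x(t)/K^2+m_x(t)\approx U^\varepsilon(x/K,t). \tag{15}
$$

By (3), it suffices to bound

$$
\frac1{K^2\log K}\sum_{x\in\mathcal P_\delta}\int_0^{t_*}\sum_{y:\,0<|x-y|\le\varepsilon K}G(x,y)\eta_y(t)\,dt.
$$

Choose a dyadic $\delta'<\delta$. By (b), the regions $y$ that are not $\delta'$-blocked contribute at most $C_\delta K^{-2}\int W_{\delta'}\,dt$.

The remaining regions belong to $\mathcal P_{\delta'}$. For them, (3) and (G2) give

$$
\eta_y\le(G\eta)_y/G(y,y)\le CK^2/\log K,
$$

so their contribution vanishes by (d). Letting $\delta'\to0$ and using (e) proves (15).

Let $s_i\in[0,\infty]$ be the starting time of the $i$th long download at $x$. All $N$ long downloads are in progress exactly during

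$$
I_x=\bigcap_i[s_i,s_i+r_i).
$$

On $I_x$, we have $D_x=h_NK^2-N$. Outside $I_x$, property (b) at scale $\delta'$ shows that $x$ is not $\delta'$-blocked, for each fixed $\delta'$ and large $K$. Hence (e) and (15) give

$$
m_x(t)\approx\big(U^\varepsilon(x/K,t)-h_N\big)\mathbf 1_{I_x}(t). \tag{16}
$$

*Step 3: the starting times.* Add $s\in[0,\infty]^N$ to the coordinates of the measure in (c), and extract a weak limit $\Pi$.

For $t<s_i$, we have $D_x(t)<h_iK^2$ and $t\notin I_x$. For $t>s_i$, we have $D_x(t)\ge h_iK^2-N$. By (15) and (16),

$$
(U^\varepsilon-h_i)_+\mathbf 1_{\{t<s_i\}}+(h_i-U^\varepsilon)_+\mathbf 1_{\{t>s_i\}}\approx0.
$$

The time integral of this expression is bounded and continuous in $(\xi,h,s)$. We may therefore let $K\to\infty$ and then $\varepsilon\to0$. By monotonicity in time, $\Pi$-almost everywhere,

$$
U(\xi,t)\le h_i\quad\text{for }t<s_i,\qquad U(\xi,t)\ge h_i\quad\text{for }t>s_i.
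$$

The $(\xi,h,r)$-marginal of $\Pi$ has a density. Consequently, for $\Pi\otimes dt$-almost every point,

$$
s_i\le t<s_i+r_i\quad\Longleftrightarrow\quad U(\xi,t-r_i)<h_i<U(\xi,t). \tag{17}
$$

*Step 4: summing the traps.* We may assume that $\varphi\ge0$. On the left of (14), keep only the terms with $x\in\mathcal P_\delta$ and $t\in I_x$. The error is at most $CK^{-2}\int W_\delta\,dt$.

By (G2), $\eta_x/K^2=(2\pi\kappa+o(1))\,m_x/\log K$. By (16), the retained terms therefore converge to

$$
2\pi\kappa\int\!\!\int_0^{t_*}\varphi(\xi,t)\big(U(\xi,t)-h_N\big)\prod_i\mathbf 1_{\{s_i\le t<s_i+r_i\}}\,dt\,d\Pi.
$$

Use (17) and (c), symmetrize over the pairs $(h_i,r_i)$, and substitute $y_i=U(\xi,t)-h_i$. With $d(r)=U(\xi,t)-U(\xi,t-r)$, the integral over the heights becomes

$$
\frac1{N!}\int_{\prod_i[0,d(r_i)]}\min_iy_i\ dy_1\cdots dy_N
=\frac1{N!}\int_0^\infty\prod_i\big(d(r_i)-y\big)_+dy.
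$$

Integrate over $r_i>\delta$ and let $\delta\to0$. Monotone convergence and (e) give (14).

Taking $\varphi$ with compact support in $Q$ shows that $\rho_t$ has density $2\pi\kappa\,\mathcal DU(\cdot,t)$ for almost every $t$. Its mass is bounded by the initial mass, so $U$ is a solution. ∎

### A.6 Proofs of the main statements

*Proof of Theorem 1.* Every bounded $\rho_0\ge0$ arises from initial populations satisfying (A2). Lemma 6 therefore gives existence. Lemma 5 gives uniqueness and monotonicity in $\rho_0$.

For $c>0$, a change of variables shows that

$$
c^{-\alpha}U(\xi,ct)\ \text{ solves (2) with datum }c^{-\alpha}\rho_0. \tag{18}
$$

For $c\ge1$, Lemma 5 gives $U(\xi,ct)\le c^\alpha U(\xi,t)$ almost everywhere. By monotonicity in time, for almost every $\xi$ this holds for all $c\ge1$ and $t>0$. Thus $U$ is locally Lipschitz in $t>0$, with $0\le\partial_tU\le\alpha U/t$. Since $\alpha<2$, we also have

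$$
U(t)-U(t-r)\le U(t)\min(1,2r/t). \tag{19}
$$

By (10), this gives $\rho\le CU^{N+1}t^{-\alpha N}$, which is bounded by (12). Dominated convergence shows that $\rho(\xi,\cdot)$ is continuous on $(0,\infty)$, so the equation holds at every positive time. Finally, (12) gives $\mathbf G\rho(\cdot,t)\to\mathbf G\rho_0$ as $t\to0$. Since $\rho$ is bounded, it converges weakly to $\rho_0$. ∎

*Proof of Corollary 1.* Part 1 is (18). The bound $\rho\le Ct^{-\alpha N}$ gives $U\to\mathbf G\rho_0$ as $t\to\infty$.

Substitute $r=tr'$ in the definition of $\mathcal D$. The increment $U(t)-U(t-tr')$ tends to zero for $r'<1$ and to $\mathbf G\rho_0$ for $r'>1$. Dominated convergence, justified by (10) and (19), proves part 2. ∎

*Proof of Theorem 2.* If the theorem fails, there is a regular sequence along which one of the two errors stays bounded away from zero at times $t_K$. Pass to a subsequence as in Lemma 6, with $t_K\to t\in[0,\infty]$. By Theorem 1, the limit is the unique solution of (2). Put $\rho(\cdot,\infty)=0$.

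The limit potentials are continuous in time on $[0,\infty]$. By (3), the rescaled discrete potentials are monotone in time up to $o(1)$. Squeezing between fixed times shows that $\rho^K_{t_K}\to\rho(\cdot,t)$ vaguely in $Q$. Equation (3) then shows that the second error tends to zero.

By (a), replacing destinations by actual positions does not affect this vague limit. The total population $K^{-2}|A(\cdot)|$ is nonincreasing. By (a) and (14), it converges weakly in time to $\int_Q\rho(\xi,\cdot)\,d\xi$. It also converges at time zero, and the limit is continuous and vanishes at infinity. The convergence is therefore uniform in time.

Vague convergence together with convergence of total mass gives weak convergence on $\bar Q$. So the first error also tends to zero, which is a contradiction. ∎
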